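\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Int}{Int}

\title{Optimal Control of Degenerate Reflected Diffusions:\\ A Finite Barrier Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

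\begin{document}
\maketitle

\begin{abstract}
We consider the discounted control of a diffusion that is normally reflected in a compact $C^2$ domain and pays a cost at the boundary. The control acts on the drift and on a possibly degenerate dispersion matrix. We give a short proof of the theorem of Calixto, Costa and Valle that the value function is the unique viscosity solution of the Hamilton--Jacobi--Bellman equation with a Neumann boundary condition. We assume a compact control set, continuous costs, and continuous coefficients that are uniformly Lipschitz in the state; their convexity hypotheses are not needed. The proof runs Perron's method over minima and maxima of finitely many $C^2$ functions. Its inputs are the solvability of the state equation, basic It\^o calculus and the Crandall--Ishii lemma. Continuity of the value function and the dynamic programming principle come out as consequences.
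\end{abstract}

\noindent\textbf{Keywords:} Stochastic Optimal Control, Reflected Diffusions, Hamilton--Jacobi--Bellman Equation, Viscosity Solutions, Neumann Boundary Condition, Perron's Method.

\section{Introduction}

In many control problems from queueing, inventory management and finance, the state is kept in a prescribed region by reflection, and each push at the boundary has a price. If the noise can degenerate, the value function need not be differentiable. It\^o's formula then cannot be applied to it, and its identification with a solution of the Hamilton--Jacobi--Bellman (HJB) equation requires an indirect argument.

The tools for posing the problem are classical. Reflected diffusions in smooth domains were constructed by Lions and Sznitman~\cite{LS}. The viscosity interpretation of the Neumann condition is due to Lions~\cite{Lions}, and comparison theorems for second-order equations can be found in~\cite[Section~7]{CIL} and~\cite{Barles}.

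The usual identification goes through the Dynamic Programming Principle (DPP). Li and Tang~\cite{LT} follow this route for recursive costs on a finite horizon in a convex domain. Calixto, Costa and Valle~\cite{CCV} follow it for the discounted problem studied here. They first prove that the cost is equicontinuous in the initial state. They then obtain the DPP by conditioning and measurable selection, and deduce the viscosity inequalities using Lipschitz feedback controls, for which they impose a strong convexity hypothesis. Uniqueness is quoted from~\cite{CIL}. In arguments of this type, the weak DPP of Bouchard and Touzi~\cite{BT} can replace measurable selection, but one still has to condition on the past of a controlled process.

The most economical general method that we know, and the one closest to ours, is the stochastic Perron method of Bayraktar and S\^irbu~\cite{BS}; see also~\cite{Rokhlin} for state constraints without reflection and~\cite{Sirbu} for an asymptotic variant. Adapting Ishii's construction~\cite{Ishii}, it places the value function above a viscosity supersolution and below a viscosity subsolution, and concludes by comparison. Its Perron classes are defined by martingale inequalities from arbitrary stopping times. Each operation on these classes must therefore be justified probabilistically, by stopping, conditioning and, on one side, gluing controls.

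We keep the outline of~\cite{BS} but use classes whose definition involves no probability. An \emph{upper barrier} is the minimum of a finite list of $C^2$ functions, each of which is a strict classical supersolution at the points where it attains the minimum. Lower barriers are defined with maxima and subsolutions. Taking the minimum of two upper barriers joins two lists, and Perron's local modification appends one function to a list. The Perron step thus becomes a compactness argument, the same in the interior and at the boundary. What remains is to check that barriers bound the value function, and one pathwise application of It\^o's formula does this for both kinds. The proof takes no conditional expectations, never solves the state equation from a random initial condition, and needs no estimate on exit times or on the dependence on the initial state. As in~\cite{BS}, comparison is used for existence as well as uniqueness, so we include its proof. The outcome, Theorem~\ref{thm:main}, contains \cite[Theorem~2.11]{CCV} and the accompanying uniqueness statement, without the convexity hypotheses.

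Functions resembling our barriers have appeared before. Fleming and Vermes~\cite{FV} represent the value function as an envelope of smooth subsolutions by convex duality. Finite minima of smooth functions are used by Barles and Jakobsen~\cite{BJ} for numerical error bounds, and by Ancona and Bressan~\cite{AB} and Bressan and Priuli~\cite{BP} for nearly optimal deterministic feedbacks. There they are obtained by regularizing the solution of a switching system or the value function itself. Envelopes of piecewise smooth semisolutions also occur for path-dependent equations~\cite{ETZ}, and holding a control constant between observations of the state is a device of Krasovskii and Subbotin~\cite{KS}. Our contribution is the observation that finite barriers already form a large enough class for Perron's argument, so that no regularization is needed to produce them.

Section~\S\ref{sec:problem} sets up the control problem and proves three auxiliary lemmas. Subsection~\S\ref{sub:barriers} introduces barriers and shows that they bound the value function. Subsection~\S\ref{sub:viscosity} contains the Perron step, the comparison theorem and the main result. Subsection~\S\ref{sub:dpp} derives the DPP, and Subsection~\S\ref{sub:examples} gives two examples.

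\section{The Control Problem with Reflection}
\label{sec:problem}

Let $W$ be a $d_W$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)_{t\ge0}$, and let $\cT$ be the set of stopping times with values in $[0,\infty]$. The state space is a nonempty compact set $\X\subset\R^d$, described by a function $\phi\in C^2_b(\R^d)$ as follows:
\begin{itemize}
\item $\Int(\X)=\{\phi<0\}$ and $\partial\X=\{\phi=0\}$;
\item $\|D\phi\|=1$ on $\partial\X$, so that $D\phi$ is the outward unit normal.
\end{itemize}
We write $C^k(\X)$ for the restrictions to $\X$ of functions in $C^k(\R^d)$. The control set $\U\subset\R^m$ is nonempty and compact, and its points are denoted by $a$. The set $\cU$ of admissible controls consists of all progressively measurable processes $u$ with values in $\U$.

For $x\in\X$ and $u\in\cU$, the state equation is
\begin{equation}
\label{eq:sde}
dX(t)=\mu(X(t),u(t))\,dt+\sigma(X(t),u(t))\,dW(t)-D\phi(X(t))\,dl(t),\qquad X(0)=x.
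\end{equation}
A solution is a continuous adapted pair $(X,l)$ such that $X$ stays in $\X$, $l$ is nondecreasing with $l(0)=0$, and $dl$ is carried by $\{t:X(t)\in\partial\X\}$. The following hypotheses are in force throughout.
\begin{itemize}
\item[$\mathbf H_1$] The fields $\mu$ and $\sigma$ are bounded and continuous on $\R^d\times\U$, and Lipschitz in the first variable with a constant independent of the second.
\item[$\mathbf H_2$] The running cost $L:\X\times\U\to\R$ is continuous.
\item[$\mathbf H_3$] The boundary cost $h:\partial\X\to\R$ is continuous.
\end{itemize}
Under $\mathbf H_1$, equation~\eqref{eq:sde} has a unique solution for every $x\in\X$ and $u\in\cU$; see~\cite{LS,PR}. As in~\cite{CCV}, this fact is needed to state the problem.

\begin{remark}
In~\cite{CCV} it is also assumed that $\U$ is convex and that $L$ is Lipschitz in $x$. A further hypothesis, $\mathbf H_4$, makes the expression minimized in the Hamiltonian smooth and strongly convex in $a$. We use none of these assumptions.
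\end{remark}

Fix $\beta>0$. The accumulated cost, the cost functional and the optimal value function are
\begin{gather*}
Z(t):=\int_0^te^{-\beta s}L(X(s),u(s))\,ds+\int_0^te^{-\beta s}h(X(s))\,dl(s),\\
J^\beta_x(u):=\E[Z(\infty)],\qquad v^\beta(x):=\inf_{u\in\cU}J^\beta_x(u).
\end{gather*}
For $a\in\U$ and $\psi\in C^2(\X)$ we put
\[
\cL^a\psi(x):=\langle\mu(x,a),D\psi(x)\rangle+\tfrac12\Tr\big([\sigma\sigma^\top](x,a)D^2\psi(x)\big).
\]

\begin{lemma}
\label{lem:finite}
The quantity $\E\int_0^\infty e^{-\beta s}\,dl(s)$ is bounded uniformly in $x$ and $u$. Consequently $Z(\infty)$ exists almost surely, $\sup_t|Z(t)|$ is integrable, and $v^\beta$ is bounded.
\end{lemma}

\begin{proof}
Since $\|D\phi\|=1$ on $\partial\X$, It\^o's formula for $e^{-\beta t}\phi(X(t))$ gives
\[
\E\int_0^te^{-\beta s}\,dl(s)=\phi(x)-e^{-\beta t}\,\E[\phi(X(t))]+\E\int_0^te^{-\beta s}(\cL^{u(s)}\phi-\beta\phi)(X(s))\,ds.
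\]
The right-hand side is bounded uniformly in $t$, $x$ and $u$. Let $t\to\infty$, and recall that $L$ and $h$ are bounded.
\end{proof}

Two trajectories driven by the same noise and the same control value $a$ have, away from the boundary, the joint generator
\[
\hL^a\theta(x,y):=\langle\mu(x,a),D_x\theta\rangle+\langle\mu(y,a),D_y\theta\rangle+\tfrac12\Tr\big(\Sigma^\top D^2\theta\,\Sigma\big),
\qquad \Sigma:=\begin{pmatrix}\sigma(x,a)\\ \sigma(y,a)\end{pmatrix}.
\]
We measure their distance with the exponential weight of Lions and Sznitman~\cite{LS}:
\[
\Psi(x,y):=e^{\lambda(\phi(x)+\phi(y))}\|x-y\|^2,\qquad \lambda:=\sup_{\R^d}\|D^2\phi\|.
\]
On $\X\times\X$ the weight lies between two positive constants.

\begin{lemma}
\label{lem:weight}
There is a constant $C$ such that, for all $x,y\in\X$ and $a\in\U$,
\[
\hL^a\Psi\le C\Psi,\qquad
\langle D_x\Psi,D\phi(x)\rangle\ge0\ \text{ if }x\in\partial\X,\qquad
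\langle D_y\Psi,D\phi(y)\rangle\ge0\ \text{ if }y\in\partial\X.
\]
\end{lemma}

\begin{proof}
Write $\Psi=\rho Q$ with $Q=\|x-y\|^2$. By $\mathbf H_1$, both
\begin{align*}
\hL^aQ&=2\langle x-y,\mu(x,a)-\mu(y,a)\rangle+\|\sigma(x,a)-\sigma(y,a)\|_{\mathrm{HS}}^2,\\
\Sigma^\top DQ&=2\big(\sigma(x,a)-\sigma(y,a)\big)^\top(x-y)
\end{align*}
are $O(Q)$, uniformly in $a$. Hence so is $\hL^a\Psi=\rho\,\hL^aQ+Q\,\hL^a\rho+\langle\Sigma^\top D\rho,\Sigma^\top DQ\rangle$.

If $x\in\partial\X$, Taylor's formula gives $0\ge\phi(y)\ge\langle D\phi(x),y-x\rangle-\lambda Q/2$. Therefore
\[
\langle D_x\Psi,D\phi(x)\rangle=\rho\big(\lambda Q+2\langle x-y,D\phi(x)\rangle\big)\ge0.
\]
The last assertion follows by symmetry.
\end{proof}

\begin{lemma}
\label{lem:causal}
If two admissible controls agree on $[0,\tau)$, where $\tau\in\cT$, then their trajectories $X$ and $X'$ from the same point satisfy $X(\cdot\wedge\tau)=X'(\cdot\wedge\tau)$ almost surely.
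\end{lemma}

\begin{proof}
Let $f(t):=\E[\Psi(X(t\wedge\tau),X'(t\wedge\tau))]$ and apply It\^o's formula. By Lemma~\ref{lem:weight}, both reflection terms are nonpositive and $f(t)\le C\int_0^tf(s)\,ds$. Gronwall's inequality gives $f=0$.
\end{proof}

\subsection{Barriers for the Optimal Value Function}
\label{sub:barriers}

For $\psi\in C^2(\X)$ and $a\in\U$, define
\[
F^a\psi:=\beta\psi-\cL^a\psi-L(\cdot,a)\quad\text{on }\X,\qquad
\Gamma\psi:=\langle D\psi,D\phi\rangle-h\quad\text{on }\partial\X.
\]
In this notation, It\^o's formula along~\eqref{eq:sde} reads
\begin{equation}
\label{eq:ito}
d\big(Z+e^{-\beta t}\psi(X)\big)
=e^{-\beta t}\Big(-F^{u(t)}\psi(X)\,dt-\Gamma\psi(X)\,dl+\langle D\psi(X),\sigma(X,u)\,dW\rangle\Big).
\end{equation}
The first two terms on the right have a definite sign on the sets
\begin{align*}
G^+(\psi,a)&:=\big\{x\in\X:\ F^a\psi(x)>0,\text{ and }\Gamma\psi(x)>0\text{ if }x\in\partial\X\big\},\\
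G^-(\psi)&:=\big\{x\in\X:\ \max_{a\in\U}F^a\psi(x)<0,\text{ and }\Gamma\psi(x)<0\text{ if }x\in\partial\X\big\}.
\end{align*}
These sets are relatively open in $\X$, because the functions involved are continuous and $\partial\X$ is closed.

\begin{definition}[Barriers]
\label{def:barrier}
Let $\psi_1,\dots,\psi_n\in C^2(\X)$.
\begin{itemize}
\item The function $b=\min_i\psi_i$ is an \emph{upper barrier} if there are $a_1,\dots,a_n\in\U$ such that $\{\psi_i=b\}\subset G^+(\psi_i,a_i)$ for each $i$.
\item The function $b=\max_i\psi_i$ is a \emph{lower barrier} if $\{\psi_i=b\}\subset G^-(\psi_i)$ for each $i$.
\end{itemize}
\end{definition}

Barriers of both kinds exist: take $\pm(N_1\phi+N_2)$ with $N_1>\max|h|$ and then $N_2$ large. Joining two lists can only shrink the sets $\{\psi_i=b\}$. Hence the minimum of two upper barriers is an upper barrier, and the maximum of two lower barriers is a lower barrier.

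For $f\in C(\X)$ and $\tau\in\cT$, let
\[
R_x(u,\tau;f):=\E\big[Z(\tau)+e^{-\beta\tau}f(X(\tau))\big],
\]
where the second term is zero on $\{\tau=\infty\}$. Thus $R_x(u,\infty;f)=J^\beta_x(u)$. The main theorem needs the next lemma only for $\tau=\infty$, but the general case has the same proof.

\begin{lemma}[Verification]
\label{lem:verification}
Let $x\in\X$.
\begin{itemize}
\item[(i)] If $b$ is a lower barrier, then $b(x)\le R_x(u,\tau;b)$ for all $u\in\cU$ and $\tau\in\cT$.
\item[(ii)] If $b$ is an upper barrier, there is $u\in\cU$ such that $b(x)\ge R_x(u,\tau;b)$ for all $\tau\in\cT$.
\end{itemize}
In particular, $v^\beta$ lies above every lower barrier and below every upper barrier.
\end{lemma}

\begin{proof}
\emph{Step 1 (Following one function at a time).}
Let $b$ be a barrier of either kind, and let $G_i$ be the open set attached to $\psi_i$ in Definition~\ref{def:barrier}. The sets $\{\psi_i=b\}$ are compact and finite in number. So there is $r>0$ such that, for each $i$, all points of $\X$ within distance $r$ of $\{\psi_i=b\}$ belong to $G_i$. Let $\iota(y)$ be the least $i$ with $\psi_i(y)=b(y)$; this is a Borel function of $y$.

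Given $u\in\cU$ with trajectory $X$, set $\tau_0:=0$ and, as long as $\tau_k<\infty$,
\begin{equation}
\label{eq:sampling}
i_k:=\iota(X(\tau_k)),\qquad \tau_{k+1}:=\inf\{t\ge\tau_k:\ \|X(t)-X(\tau_k)\|\ge r\}.
\end{equation}
If $\tau_k=\infty$, all later times are infinite as well. Paths are uniformly continuous on bounded intervals, so $\tau_k\uparrow\infty$. Put $I(t):=i_k$ on $[\tau_k,\tau_{k+1})$. Then $I$ is adapted and right-continuous, and
\begin{equation}
\label{eq:good}
X(t)\in G_{I(t)}\qquad\text{for all }t\ge0.
\end{equation}

\emph{Step 2 (Summing It\^o's formula).}
Define
\[
Y(t):=Z(t)+e^{-\beta t}b(X(t)),\qquad
M(t):=\int_0^te^{-\beta s}\big\langle D\psi_{I(s)}(X(s)),\sigma(X(s),u(s))\,dW(s)\big\rangle.
\]
The integrand of $M$ is $O(e^{-\beta s})$, so $M$ is a martingale bounded in $L^2$. Outside one null set, \eqref{eq:ito} holds at all times for each of $\psi_1,\dots,\psi_n$. We may therefore integrate it with $\psi=\psi_{i_k}$ from $\tau_k$ to any finite $t\in[\tau_k,\tau_{k+1}]$.

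Suppose that $b$ is a lower barrier. By~\eqref{eq:good}, the $dt$ and $dl$ terms of~\eqref{eq:ito} are nonnegative. Moreover $b=\psi_{i_k}$ at $X(\tau_k)$ and $b\ge\psi_{i_k}$ at $X(t)$. Hence
\[
Y(t)-Y(\tau_k)\ge M(t)-M(\tau_k).
\]
Summing over successive intervals gives $Y(t)\ge b(x)+M(t)$ for all finite $t$, and in the limit for $t=\infty$. Evaluating at $\tau$ and taking expectations proves~(i).

If $b$ is an upper barrier, all these inequalities are reversed, provided that
\begin{equation}
\label{eq:feedback}
u(t)=a_{I(t)}\qquad\text{for all }t\ge0.
\end{equation}
To prove~(ii), it remains to find such a control.

\emph{Step 3 (Constructing the control).}
Start with $u^0\equiv a_{\iota(x)}$. Given $u^k$, compute $\tau_{k+1}$ and $i_{k+1}$ by~\eqref{eq:sampling} from its trajectory $X^k$. Let $u^{k+1}$ equal $u^k$ before $\tau_{k+1}$ and $a_{i_{k+1}}$ from then on. By Lemma~\ref{lem:causal}, this change does not affect the trajectory up to $\tau_{k+1}$, nor the times and indices already computed.

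Now set $u:=a_{i_k}$ on $[\tau_k,\tau_{k+1})$ for every $k$, and $u:=a_1$ on $[\sup_k\tau_k,\infty)$. This process is adapted and right-continuous, hence admissible. It agrees with $u^k$ before $\tau_{k+1}$, so by Lemma~\ref{lem:causal} its trajectory agrees with $X^k$ up to $\tau_{k+1}$. The $\tau_k$ and $i_k$ are therefore exactly those that Step~1 attaches to $u$. In particular $\sup_k\tau_k=\infty$, and~\eqref{eq:feedback} holds.
\end{proof}

\subsection{Viscosity Solutions of the Neumann Problem}
\label{sub:viscosity}

For $x\in\X$, $p\in\R^d$ and a symmetric $d\times d$ matrix $A$, the Hamiltonian is the continuous function
\[
\cH(x,p,A):=\min_{a\in\U}\Big\{\langle\mu(x,a),p\rangle+\tfrac12\Tr\big([\sigma\sigma^\top](x,a)A\big)+L(x,a)\Big\}.
\]
The HJB equation and its boundary condition are
\begin{equation}
\label{eq:hjb}
\beta w-\cH(x,Dw,D^2w)=0\quad\text{in }\Int(\X),\qquad
\langle Dw,D\phi\rangle=h\quad\text{on }\partial\X.
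\end{equation}
For $\varphi\in C^2(\X)$ we abbreviate $F\varphi:=\beta\varphi-\cH(\cdot,D\varphi,D^2\varphi)=\max_{a\in\U}F^a\varphi$.

\begin{definition}[Viscosity Solutions]
\label{def:viscosity}
Say that $\varphi\in C^\infty(\X)$ touches $w:\X\to\R$ from above (below) at $x$ if $w-\varphi$ vanishes at $x$ and has a local maximum (minimum) there, relative to $\X$.
\begin{itemize}
\item An upper semicontinuous $w$ is a \emph{subsolution} of~\eqref{eq:hjb} if, whenever $\varphi$ touches it from above at $x$, either $F\varphi(x)\le0$, or $x\in\partial\X$ and $\Gamma\varphi(x)\le0$.
\item A lower semicontinuous $w$ is a \emph{supersolution} of~\eqref{eq:hjb} if, whenever $\varphi$ touches it from below at $x$, either $F\varphi(x)\ge0$, or $x\in\partial\X$ and $\Gamma\varphi(x)\ge0$.
\item A \emph{viscosity solution} is a continuous function with both properties.
\end{itemize}
\end{definition}

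\begin{remark}
This is the standard notion, and it is that of \cite[Definition~2.9]{CCV}. The inequalities for $F$ alone are printed there for $x\in\X$. They are to be read at interior points, as in the proofs of~\cite{CCV}; otherwise the separate boundary inequalities would be redundant.
\end{remark}

Consider the envelopes
\[
v^-:=\sup\{b:\ b\text{ is a lower barrier}\},\qquad v^+:=\inf\{b:\ b\text{ is an upper barrier}\}.
\]
Barriers are continuous, so $v^-$ is lower semicontinuous and $v^+$ is upper semicontinuous. Lemma~\ref{lem:verification} gives
\begin{equation}
\label{eq:sandwich}
v^-\le v^\beta\le v^+.
\end{equation}
Since barriers of both kinds exist, both envelopes are bounded.

\begin{lemma}[Perron Step]
\label{lem:perron}
The function $v^+$ is a subsolution of~\eqref{eq:hjb}, and $v^-$ is a supersolution.
\end{lemma}

\begin{proof}[Proof: Subsolution]
Suppose that $\varphi$ touches $v^+$ from above at $x_0$ and that the subsolution condition fails. This means precisely that $x_0\in G^+(\varphi,a)$ for some $a\in\U$. Adding a large multiple of $\|x-x_0\|^4$ to $\varphi$ preserves this property and makes $\varphi>v^+$ on $\X\setminus\{x_0\}$. Choose $\eta_0>0$ so small that $x_0$ lies in the open set $G:=G^+(\varphi-\eta_0,a)$.

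At each point of the compact set $\X\setminus G$, some upper barrier is smaller than $\varphi$, and it remains so nearby. Taking a finite minimum, we obtain one upper barrier $b$ and a number $\eta\in(0,\eta_0]$ such that
\[
b<\varphi-\eta\qquad\text{on }\X\setminus G.
\]
Append $\varphi-\eta$, with control value $a$, to the list defining $b$. The new function can attain the minimum only in $G$, and $G\subset G^+(\varphi-\eta,a)$. Thus $\min\{b,\varphi-\eta\}$ is an upper barrier. Its value at $x_0$ is at most $v^+(x_0)-\eta$, which contradicts the definition of $v^+$.
\end{proof}

\begin{proof}[Proof: Supersolution]
If $\varphi$ touches $v^-$ from below at $x_0$ and the condition fails, then $x_0\in G^-(\varphi)$. Subtracting a large multiple of $\|x-x_0\|^4$, we may assume that $\varphi<v^-$ off $x_0$. Choose $\eta_0>0$ with $x_0\in G:=G^-(\varphi+\eta_0)$. Compactness gives a lower barrier $b$ and $\eta\in(0,\eta_0]$ with $b>\varphi+\eta$ on $\X\setminus G$. Since $G\subset G^-(\varphi+\eta)$, the function $\max\{b,\varphi+\eta\}$ is a lower barrier. It exceeds $v^-$ at $x_0$, a contradiction.
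\end{proof}

To close~\eqref{eq:sandwich} we need the comparison theorem. This is a known result~\cite[Section~7]{CIL}, and the proof below is the usual doubling of variables, with $\Psi$ as the penalty. It relies on the following general fact about semicontinuous functions, which involves no equation or boundary condition.

\begin{lemma}[Crandall--Ishii {\cite[Theorem~3.2]{CIL}}]
\label{lem:sums}
Let $w,-w':\X\to\R$ be upper semicontinuous and let $\theta\in C^2(\R^{2d})$. Suppose that $(\hat x,\hat y)$ maximizes $w(x)-w'(y)-\theta(x,y)$ over $\X\times\X$, and put $p:=D_x\theta$, $q:=-D_y\theta$ and $\Theta:=D^2\theta$ at that point. For every $\kappa>0$ there are symmetric matrices $A$ and $B$ with
\[
(p,A)\in\overline J^{2,+}_{\X}w(\hat x),\qquad (q,B)\in\overline J^{2,-}_{\X}w'(\hat y),\qquad
\begin{pmatrix}A&0\\0&-B\end{pmatrix}\le\Theta+\kappa\Theta^2.
\]
\end{lemma}

The first membership means that there are points $x_j\to\hat x$ in $\X$ and quadratic polynomials $\varphi_j$, touching $w$ from above at $x_j$, such that $(\varphi_j,D\varphi_j,D^2\varphi_j)(x_j)\to(w(\hat x),p,A)$. (The little-$o$ term in the definition of~\cite{CIL} is absorbed by adding $\|x-x_j\|^2/j$.) The second has the same meaning for $w'$, with touching from below.

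\begin{theorem}[Comparison]
\label{thm:comparison}
Under $\mathbf H_1$--$\mathbf H_3$, if $w$ is a subsolution and $w'$ a supersolution of~\eqref{eq:hjb}, then $w\le w'$ on $\X$.
\end{theorem}

\begin{proof}
\emph{Step 1 (Doubling).}
Fix $\eta>0$ and a polynomial $P$ with $|P-h|<\eta$ on $\partial\X$. The functions $g_\pm:=(P\pm\eta)\phi$ satisfy $\Gamma g_\pm=P\pm\eta-h$, so that $\Gamma g_-<0<\Gamma g_+$. For $\varepsilon>0$ let
\[
\theta(x,y):=\frac{\Psi(x,y)}{\varepsilon}+g_+(x)-g_-(y),\qquad
m_\varepsilon:=\max_{\X\times\X}\big\{w(x)-w'(y)-\theta(x,y)\big\},
\]
and let $(\hat x,\hat y)$, depending on $\varepsilon$, be a maximum point. Since $\theta(x,x)=2\eta\phi(x)\le0$, we have $m_\varepsilon\ge\max(w-w')$. Hence $m_\varepsilon$ decreases to a finite limit as $\varepsilon\downarrow0$. From $m_{2\varepsilon}\ge m_\varepsilon+\Psi(\hat x,\hat y)/(2\varepsilon)$ we get
\begin{equation}
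\label{eq:penalty}
\Psi(\hat x,\hat y)/\varepsilon\to0\quad\text{and}\quad\|\hat x-\hat y\|\to0\qquad\text{as }\varepsilon\downarrow0.
\end{equation}

\emph{Step 2 (Excluding the boundary alternative).}
Take $p,q,A,B$ from Lemma~\ref{lem:sums}. By Lemma~\ref{lem:weight},
\begin{align*}
\langle p,D\phi(\hat x)\rangle-h(\hat x)&\ge\Gamma g_+(\hat x)>0\qquad\text{if }\hat x\in\partial\X,\\
\langle q,D\phi(\hat y)\rangle-h(\hat y)&\le\Gamma g_-(\hat y)<0\qquad\text{if }\hat y\in\partial\X.
\end{align*}
So for large $j$, either $x_j$ is interior or $\Gamma\varphi_j(x_j)>0$. In both cases $F\varphi_j(x_j)\le0$. Passing to the limit, and arguing in the same way for $w'$, we obtain
\[
\beta w(\hat x)\le\cH(\hat x,p,A),\qquad \beta w'(\hat y)\ge\cH(\hat y,q,B).
\]

\emph{Step 3 (Conclusion).}
Subtract these inequalities, and bound the difference of the two minima by the maximum of the differences. For each $a$, the second-order terms combine into
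\[
\tfrac12\Tr\left(\Sigma^\top\begin{pmatrix}A&0\\0&-B\end{pmatrix}\Sigma\right)\le\tfrac12\Tr\big(\Sigma^\top(\Theta+\kappa\Theta^2)\Sigma\big).
\]
Letting $\kappa\downarrow0$ with $\varepsilon$ fixed therefore gives
\[
\beta\big(w(\hat x)-w'(\hat y)\big)\le\max_{a\in\U}\big\{\hL^a\theta(\hat x,\hat y)+L(\hat x,a)-L(\hat y,a)\big\}.
\]
Subtracting $\beta\theta(\hat x,\hat y)$ and using $\hL^a\Psi-\beta\Psi\le C\Psi$, we find
\[
\beta\max_\X(w-w')\le\beta m_\varepsilon\le C\,\frac{\Psi(\hat x,\hat y)}{\varepsilon}+\max_{a\in\U}\big\{F^ag_-(\hat y)-F^ag_+(\hat x)\big\}.
\]
The functions $(x,a)\mapsto F^ag_\pm(x)$ are uniformly continuous, and $F^ag_--F^ag_+=2\eta(\cL^a\phi-\beta\phi)$. By~\eqref{eq:penalty}, letting $\varepsilon\downarrow0$ yields
\[
\beta\max_\X(w-w')\le2\eta\max_{(x,a)\in\X\times\U}|\cL^a\phi(x)-\beta\phi(x)|.
\]
Since $\eta>0$ was arbitrary, $w\le w'$.
\end{proof}

\begin{theorem}[Main Result]
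\label{thm:main}
Under $\mathbf H_1$--$\mathbf H_3$, the optimal value function $v^\beta$ is continuous on $\X$ and is the unique viscosity solution of~\eqref{eq:hjb}. Moreover, $v^\beta=v^-=v^+$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:perron} and Theorem~\ref{thm:comparison} give $v^+\le v^-$, so the three functions in~\eqref{eq:sandwich} coincide. Thus $v^\beta$ is an upper semicontinuous subsolution and a lower semicontinuous supersolution. Any other viscosity solution equals $v^\beta$, by two applications of Theorem~\ref{thm:comparison}.
\end{proof}

\subsection{The Dynamic Programming Principle as a Consequence}
\label{sub:dpp}

The DPP played no part in the proof, and both forms of it in \cite[Theorem~2.8]{CCV} now follow.

\begin{corollary}
Under $\mathbf H_1$--$\mathbf H_3$, for every $x\in\X$,
\[
v^\beta(x)=\inf_{u\in\cU}\inf_{\tau\in\cT}R_x(u,\tau;v^\beta)=\inf_{u\in\cU}\sup_{\tau\in\cT}R_x(u,\tau;v^\beta).
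\]
\end{corollary}

\begin{proof}
Let $b^-$ be a lower barrier and $b^+$ an upper barrier. Since $b^-\le v^\beta\le b^+$, Lemma~\ref{lem:verification} gives
\[
b^-(x)\le\inf_u\inf_\tau R_x(u,\tau;v^\beta)\le\inf_u\sup_\tau R_x(u,\tau;v^\beta)\le b^+(x).
\]
By Theorem~\ref{thm:main}, both ends can be made arbitrarily close to $v^\beta(x)$.
\end{proof}

\subsection{Examples}
\label{sub:examples}

In both examples $\X=[-1,1]$ and $\phi(x)=(x^2-1)/(x^2+1)$.

\subsubsection{A Problem with Controlled Degenerate Noise}

Let $\U\subset[0,\infty)$ be nonempty and compact. For constants $c_1,c_2,c_3$, take
\[
\mu(x,a)=c_1x-c_2a,\qquad \sigma(x,a)=c_3\sqrt a\,x,
\]
with $x$ truncated to $[-1,1]$ outside $\X$. These are the dynamics of the second example in~\cite{CCV}, where $\U$ is an interval and $L$ is quadratic in $a$. For any continuous $L$ and any boundary costs, Theorem~\ref{thm:main} identifies $v^\beta$ as the unique viscosity solution of
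\[
\beta w-c_1xw'-\min_{a\in\U}\Big\{a\big(\tfrac12c_3^2x^2w''-c_2w'\big)+L(x,a)\Big\}=0,\qquad \pm w'(\pm1)=h(\pm1).
\]
This includes $\U=\{0,1\}$ and costs linear in $a$, which the convexity hypotheses of~\cite{CCV} exclude.

\subsubsection{A Problem in Which One Smooth Function Is Not Enough}

Let $\U=[-1,1]$, $\mu(x,a)=a$, $\sigma=0$, $L(x,a)=1-|x|$, $h=0$ and $\beta=1$. It is optimal to move to the nearest endpoint at full speed, which gives
\[
v^\beta(x)=e^{|x|-1}-|x|.
\]
For $0<\varepsilon\le\frac12$, put $\psi_1(x):=e^{x-1}-x+\varepsilon(2+x)$ and $\psi_2(x):=\psi_1(-x)$, with $a_1=1$ and $a_2=-1$. Then $\{\psi_1\le\psi_2\}=[0,1]$. On this interval $F^{a_1}\psi_1=\varepsilon(1+x)>0$, and $\Gamma\psi_1(1)=\varepsilon>0$. By symmetry, $\min\{\psi_1,\psi_2\}$ is an upper barrier, and it lies within $3\varepsilon$ of $v^\beta$.

By contrast, upper barriers $b_j$ consisting of a single $C^2$ function cannot converge uniformly to $v^\beta$. Their maximum points $x_j$ would tend to $0$, and $b_j'(x_j)=0$ would force $b_j(x_j)>1-|x_j|$. This is incompatible with $v^\beta(0)=e^{-1}$, and it explains why Definition~\ref{def:barrier} allows finite minima.

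\end{document}
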